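# DIRECTIONAL DERIVATIVES OF QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

On every Banach space containing an isomorphic copy of $\ell_1(\mathfrak c)$, for instance $\ell_\infty$, we construct a Lipschitz quasiconvex function whose upper and lower directional derivatives differ, at every point, in some direction. Nevertheless, a continuous quasiconvex function on any Banach space has derivatives in all ascent directions on one dense set, and (possibly infinite) derivatives in all descent directions on another. The existence of such an example on $\ell_1(\omega_1)$ is independent of ZFC.

## 1. INTRODUCTION

A convex function has one-sided derivatives in all directions wherever it is finite. A quasiconvex function, that is, one whose sublevel sets are convex, need not. Accordingly, Luc's mean value theorem and his characterisation of quasiconvexity by quasimonotone bifunctions [7, Lemma 5.1 and Theorem 5.2] are stated for the derivatives

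$$f'_+(x,v)=\limsup_{s\downarrow0}\frac{f(x+sv)-f(x)}s,\qquad f'_-(x,v)=\liminf_{s\downarrow0}\frac{f(x+sv)-f(x)}s .$$

At the end of [7] there is a quasiconvex function on $\mathbb R$ for which they differ at one point. When they agree we write $f'(x,v)$ for the common value, finite or not. If this happens for every $v$, we call $f$ *directionally differentiable* at $x$.

Other work suggests that points like Luc's are exceptional. Crouzeix [4] proved that a real quasiconvex function on $\mathbb R^n$ is differentiable almost everywhere (see also [3]). Rabier [10], using a theorem of Borwein and Wang [2], showed that a continuous quasiconvex function on a separable Banach space is Hadamard differentiable on a dense set. On Asplund spaces, points of Fréchet differentiability are provided by the theorem of Lindenstrauss, Preiss and Tišer on cone-monotone functions [6]; see Zajíček [11] for related results. These theorems concern linear derivatives and cannot hold in all Banach spaces, since the norm of $\ell_1(\omega_1)$ is nowhere Gâteaux differentiable [8]. But convex examples give no information about one-sided derivatives. We know of no earlier result deciding whether a continuous quasiconvex function on a general Banach space must be directionally differentiable somewhere.

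Our purpose is to find how far Luc's example can be pushed. We show that on any Banach space containing $\ell_1(\mathfrak c)$, where $\mathfrak c$ is the cardinality of the continuum, his one bad point can be replaced by the whole space. The function can be Lipschitz, with a uniform gap between the two derivatives. This is sharp in two respects. For continuous quasiconvex functions on Banach spaces, neither the ascent directions alone nor the descent directions alone can account for a failure at every point. And under Martin's axiom there is no continuous example on a space of density less than $\mathfrak c$.

Section 2 contains a comparison lemma. Section 3 proves the theorem on ascent and descent directions. The example is built in Section 4, which can be read independently. Section 5 treats spaces of small density. There we strengthen Luc's mean value theorem for locally Lipschitz quasiconvex functions, deduce the independence result, and discuss lower semicontinuous functions.

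## 2. TRANSVERSAL VECTORS

In this section $X$ is a real normed space and $f:X\to\mathbb R$ is continuous and quasiconvex. Put

$$C(x)=\{w\in X: f(x+\delta w)<f(x)\text{ for some }\delta>0\}.$$

This is an open convex cone not containing $0$. It is empty only when $x$ is a global minimiser.

**DEFINITION 2.1:** A vector $e$ is *transversal* at $x$ if $-e\in C(x)$. For such a vector we set

$$q_x(v)=\inf\{\sigma\in\mathbb R: v-\sigma e\in C(x)\}.$$

The next lemma rests on the familiar local monotonicity of quasiconvex functions (see [3, 10]).

**LEMMA 2.2.** *Let $e$ be transversal at $x_0$. There are an open ball $U$ about $x_0$ and $K>0$ such that for every $x\in U$:*

(i) *$e$ is transversal at $x$, and $f(x+te)\ge f(x)$ for $t\ge0$;*

(ii) *$q_x$ is finite, sublinear and $K$-Lipschitz, $q_x(v+\sigma e)=q_x(v)+\sigma$, and $C(x)=\{q_x<0\}$;*

(iii) *if $\sigma>q_x(v)$, then $f(x+sv)\le f(x+s\sigma e)$ for all small $s>0$.*

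PROOF: By continuity we can choose $U$ and $K$ so that, for $x\in U$, the cone $C(x)$ contains the ball of radius $1/K$ about $-e$. If $f(x-\delta e)<f(x)$, quasiconvexity on $[x-\delta e,x+te]$ gives (i).

We have $v-\sigma e\in C(x)$ for $\sigma>K\|v\|$. For $\sigma<-K\|v\|$ the opposite vector belongs to $C(x)$, so $v-\sigma e$ does not. Hence $|q_x(v)|\le K\|v\|$. The remaining assertions of (ii) follow because $C(x)$ is an open convex cone containing $-e$.

For (iii), take $\sigma'\in(q_x(v),\sigma)$, put $w=v-\sigma'e$, and choose $\delta>0$ with $f(x+\delta w)<f(x)$. For $0<s<\delta$,

$$x+sv=\frac s\delta(x+\delta w)+\Big(1-\frac s\delta\Big)\Big(x+\frac{s\sigma'}{1-s/\delta}\,e\Big).$$

For small $s$, the value of $f$ at each of the two points on the right is at most $f(x+s\sigma e)$. This follows from continuity for the first point and from (i) for the second. ∎

## 3. ASCENT AND DESCENT DIRECTIONS

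Call $v$ an *ascent direction* at $x$ if $f'_+(x,v)>0$, and a *descent direction* if $f'_-(x,v)<0$. Let $R_+(f)$ (respectively $R_-(f)$) be the set of points $x$ at which $f'(x,v)$ exists for all ascent (respectively descent) directions. Then $R_+(f)\cap R_-(f)$ is exactly the set of points of directional differentiability.

We shall look for points where one directional derivative is nearly extremal among points with controlled difference quotients. This idea is due to Preiss [9] and is developed in [6]. We need only the following elementary form of it.

**LEMMA 3.1.** *Let $X$ be a Banach space. Let $P_\delta:X\to[0,\infty]$, $\delta>0$, be lower semicontinuous functions decreasing to $P$ as $\delta\downarrow0$, and let $U$ be an open set on which $P$ is not identically infinite. Then there is $x\in U$ with $P(x)<\infty$ and the following property. If $y_k\to x$ and*

$$\limsup_{k}\,(P_\delta+P)(y_k)\le(P_\delta+P)(x)\quad\text{for every }\delta>0,$$

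*then $\liminf_kP(y_k)\ge P(x)$.*

PROOF: We define decreasing sets $A_n$, starting from $A_0=U$, and write $m_n=\inf_{A_n}P$. Choose $x_n\in A_{n-1}$ and $\delta_n$ with $P_{\delta_n}(x_n)<m_{n-1}+2^{-n}$. Put $\Phi_n=P_{\delta_n}+P$ and

$$A_n=\{y:\ \|y-x_n\|<r_n,\ \ \Phi_i(y)<\Phi_i(x_n)+r_n\text{ for }1\le i\le n\}.$$

Here $r_n\in(0,2^{-n})$ is so small that the set $B_n$ defined by the corresponding non-strict inequalities lies in $A_{n-1}$.

The points $x_n$ converge to some $x$, and the numbers $m_n$ increase to a finite limit $m$. Moreover $P(x_n)\to m$ and $\Phi_n(x_n)\to2m$. Since $x_k\in A_n$ for $k>n$, lower semicontinuity gives

$$P_{\delta_i}(x)+m\le\Phi_i(x_n)+r_n\qquad(i\le n).\tag{1}$$

Taking $i=n\to\infty$ yields $P(x)\le m$. Then (1) shows that $x$ lies in every $B_n$, hence in every $A_n$. A sequence $(y_k)$ as in the statement therefore lies eventually in each $A_n$, and so $\liminf P(y_k)\ge m\ge P(x)$. ∎

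**THEOREM 3.2.** *If $f$ is a continuous real quasiconvex function on a Banach space, then $R_+(f)$ and $R_-(f)$ are both dense.*

PROOF: An open set on which $f$ is constant lies in both sets. Any other open set contains a point which is not a minimiser, hence a ball $U$ as in Lemma 2.2 for some $e$. Let $u$ be either $e$ or $-e$, and put

$$S_\delta(y)=\sup_{0<h\le\delta}\frac{f(y+hu)-f(y)}h,\qquad D(y)=f'_+(y,u).$$

The functions $S_\delta$ are lower semicontinuous and decrease to $D$. By Lebesgue's theorem on monotone functions, $D$ is finite somewhere in $U$. Let $x\in U$ be given by Lemma 3.1 for $P_\delta=\exp S_\delta$, and put $m=D(x)<+\infty$. We claim that

$$f'(x,u+w)=m\quad\text{whenever }q_x(w)=0.\tag{2}$$

The theorem follows from (2). If $u=e$, then $m$ is finite, and Lemma 2.2(iii) shows that $f'_+(x,v)\le0$ when $q_x(v)\le0$. Thus every ascent direction is a positive multiple of a vector $e+w$ with $q_x(w)=0$, and $x\in R_+(f)$. Every descent direction lies in $C(x)$, so it is a positive multiple of a vector $-e+w$ with $q_x(w)=0$. Hence the choice $u=-e$ gives $x\in R_-(f)$.

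To prove (2), put $v=u+w$. Lemma 2.2(iii) gives $f'_+(x,v)\le m$, so we may assume that $m$ is finite. If (2) fails, there are $\varepsilon>0$ and $s_k\downarrow0$ such that the functions

$$\psi_k(t)=\frac{f(x+s_kw+s_ktu)-f(x)}{s_k}-mt$$

satisfy $\psi_k(1)\le-2\varepsilon$. Choose $\theta\in(0,1)$ with $|m|\theta\le\varepsilon$. Let $[a,b]$ be $[1-\theta,1]$ if $u=e$, and $[1,1+\theta]$ if $u=-e$. Since $w\notin C(x)$ and $f$ is nondecreasing along $e$ in $U$, for large $k$ we have

$$\psi_k(0)\ge0,\qquad\psi_k\le-\varepsilon\ \text{ on }[a,b].\tag{3}$$

For $t\ge1$ the point $x+s_kw+s_ktu$ lies between $x+s_ktu$ and $x+s_ktv$. Both $f'_+(x,u)$ and $f'_+(x,v)$ are at most $m$. By quasiconvexity, for each $\gamma>0$ there is therefore $h_\gamma>0$, independent of $k$, such that

$$\psi_k(t)\le\gamma t\qquad(1\le t\le2h_\gamma/s_k).\tag{4}$$

Put $\beta(t)=-\eta t/(b-t)$ on $[0,a]$. As $a<b$, we can take $\eta>0$ so small that $\beta(a)>-\varepsilon$ and

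$$\exp(a\lambda/b)+\exp(-\lambda)\le2\qquad\big(0\le\lambda\le\eta b/(b-a)^2\big).\tag{5}$$

Let $\tau_k$ be the last point of $[0,a]$ at which $\psi_k\ge\beta$. By (3) it exists, $\tau_k<a$, and $\psi_k(\tau_k)=\beta(\tau_k)$. Set

$$y_k=x+s_kw+s_k\tau_ku,\qquad\lambda_k=-\beta'(\tau_k)=\frac{\eta b}{(b-\tau_k)^2}.$$

Then $y_k\to x$. For $h>0$ and $t=\tau_k+h/s_k$,

$$\frac{f(y_k+hu)-f(y_k)}h=m+\frac{\psi_k(t)-\beta(\tau_k)}{t-\tau_k}.\tag{6}$$

Since $\psi_k<\beta$ on $(\tau_k,a]$, this gives

$$D(y_k)\le m-\lambda_k\le m-\eta/b.\tag{7}$$

Now fix $\delta>0$. We estimate (6) for $0<h\le\delta$ in three ranges. If $t\le b$, then $\psi_k(t)\le\beta(\tau_k)$, and (6) is at most $m$. If $t>b$ and $h\le h_\gamma$, then for large $k$ inequality (4) bounds (6) by

$$m+\frac{\gamma b}{b-a}+\frac{\eta\tau_k}{(b-\tau_k)^2}\le m+\frac{\gamma b}{b-a}+\frac ab\lambda_k .$$

For $h_\gamma\le h\le\delta$ the quotients (6) converge uniformly to those at $x$, by continuity of $f$ and compactness of $[x,x+\delta u]$. As $\gamma$ is arbitrary,

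$$S_\delta(y_k)\le\max\{S_\delta(x),\,m+a\lambda_k/b\}+o(1).$$

Using $m\le S_\delta(x)<\infty$, (7) and (5), we obtain

$$\begin{aligned}(P_\delta+P)(y_k)&\le P_\delta(x)+\big(\exp(a\lambda_k/b)-1+\exp(-\lambda_k)\big)\exp m+o(1)\\&\le(P_\delta+P)(x)+o(1).\end{aligned}$$

By the choice of $x$, $\liminf D(y_k)\ge m$. This contradicts (7). ∎

## 4. A NOWHERE DIRECTIONALLY DIFFERENTIABLE FUNCTION

We now show that the two dense sets of Theorem 3.2 can be disjoint. The first step is a compact family of increasing functions in which each member can be touched from above, at any prescribed point, by a vertical translate of a member that oscillates there.

**LEMMA 4.1.** *There is a nonempty family $\mathcal G$ of functions on $\mathbb R$, with bounded differences and compact in the uniform distance, such that:*

(i) *$t'-t\le g(t')-g(t)\le3(t'-t)$ for $g\in\mathcal G$ and $t<t'$;*

(ii) *for every $g\in\mathcal G$ and $t_0\in\mathbb R$ there is $g_*\in\mathcal G$ such that $g-g_*$ attains its maximum at $t_0$ and, on at least one side of $t_0$, the upper and lower Dini derivatives of $g_*$ at $t_0$ differ by at least $2/9$.*

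PROOF: For $k\ge0$ put

$$n_k=2^{k+4},\qquad l_0=1,\qquad l_{k+1}=l_k/n_k,\qquad a_k=\prod_{i\ge k}(1-6/n_i).$$

Thus $0<a_k\uparrow1$. The *cells* of rank $k$ are the intervals $[jl_k,(j+1)l_k)$, $j\in\mathbb Z$. Each has $n_k$ children of rank $k+1$, numbered from left to right. Those numbered $3,\dots,n_k-2$ are called *inner*.

A *signing* is a map $\sigma$ from the cells to $\{\pm1\}$ which is invariant under integer translations, equals $+1$ on cells of rank $0$, and obeys two rules in every cell $I$:

* the first two children have signs $+,-$ in this order, and so do the last two;
* exactly one inner child, called *exceptional*, has sign $-\sigma(I)$.

If $I$ has rank $k$, the signs of its children add up to $(n_k-6)\sigma(I)$. So the quantities $a_kl_k\sigma(I)$ are additive under subdivision. They are the increments over the cells of a unique $1$-Lipschitz function $h_\sigma$ with $h_\sigma(0)=0$.

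Let $\mathcal G$ consist of the functions $2t-h_\sigma(t)$. Then (i) holds. The signings form a compact set in the product topology, and signings which agree up to rank $k$ give functions at distance at most $2l_k$. Hence $\mathcal G$ is compact.

Observe that the sign of a cell can be switched from $-$ to $+$, preserving the rules in that cell and in all its descendants, by changing only minus signs. Indeed, declare a different inner child to be exceptional. The old and the new exceptional children already have the required signs. The other inner children must be switched from $-$ to $+$, and we treat them in the same way. Likewise a cell can be switched from $+$ to $-$ by changing only plus signs. All switches below are of this kind.

Fix $\sigma$ and $t_0$. Let $I_k$ be the cell of rank $k$ containing $t_0$, and let $j_k$ be the number of $I_{k+1}$ among its children. Call $k$ *free* if $4\le j_k\le n_k-3$ and $I_{k+1}$ is not exceptional. For a free $k$, we make the child numbered $j_k+\sigma(I_k)$ exceptional. If it is not so already, we switch it and the old exceptional child, together with their integer translates.

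Such a move adds a $1$-periodic function $d_k$ to $h_\sigma$. It rises monotonically across one of the two switched children, falls monotonically by the same amount across the other, and is constant on the intervals between switched cells. If $\sigma(I_k)=-1$, the rise occurs immediately before $I_{k+1}$. If $\sigma(I_k)=+1$, the fall occurs immediately after $I_{k+1}$. In both cases $d_k$ is maximal at $t_0$.

The move at $k$ affects only cells in $(I_k\setminus I_{k+1})+\mathbb Z$. All moves can therefore be made together, producing a signing $\sigma_*$. Write $h=h_{\sigma_*}$. Then $h-h_\sigma=\sum d_k$ is maximal at $t_0$. This is the first requirement of (ii) for $g=2t-h_\sigma$ and $g_*=2t-h$.

Call a cell of rank $k+1$ *near* if it is one of the four cells of that rank just before $I_{k+1}$ or one of the four just after it. In each of the following cases, two near cells on the same side have opposite signs under $\sigma_*$:

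* if $k$ is free, the children of $I_k$ numbered $j_k+\sigma(I_k)$ and $j_k+2\sigma(I_k)$;
* if $j_k\le3$, the last two children of the cell preceding $I_k$;
* if $j_k\ge n_k-2$, the first two children of the cell following $I_k$.

If these cases occur only finitely often, then $I_{k+1}$ is exceptional for all large $k$. The signs $\sigma(I_k)$ then alternate, and the right neighbour of $I_{k+1}$ has sign $\sigma(I_k)$. In every event, one side of $t_0$ has near cells of each sign and of arbitrarily high rank.

Suppose this is the right side, the other case being symmetric. Let $p\le p'$ be the right Dini derivatives of $h$ at $t_0$. A near cell has the form $[t_0+r,t_0+r+l)$ with $0\le r\le4l$, and the increment of $h$ over it lies between

$$pl-(p'-p)r-o(l)\quad\text{and}\quad p'l+(p'-p)r+o(l).$$

Since $a_k\to1$, we get $1\le p'+4(p'-p)$ and $-1\ge p-4(p'-p)$. Thus $p'-p\ge2/9$, and $g_*$ has the same gap. ∎

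As in the classical argument for the norm of $\ell_1(\omega_1)$, we shall use a coordinate on which the given point does not depend. Here its role is to expose the function $g_*$.

**THEOREM 4.2.** *Let $X$ be a Banach space with a subspace isomorphic to $\ell_1(\mathfrak c)$. There are a Lipschitz quasiconvex function $f:X\to\mathbb R$ and $\alpha>0$ such that every $x\in X$ admits a unit vector $v$ with*

$$f'_+(x,v)-f'_-(x,v)\ge\alpha .$$

PROOF: The set $\Gamma=\omega_1\times\mathcal G$ has cardinality at most $\mathfrak c$. Choose vectors $e$ and $e_\gamma$, $\gamma\in\Gamma$, in $X$ which together are equivalent to the unit vector basis of an $\ell_1$ space. Let $\mathbb P$ be the product of the uniform probabilities on $\{\pm1\}^\Gamma$, with coordinate functions $r_\gamma$.

Every bounded operator from a subspace of $X$ into $L_\infty(\mathbb P)$ extends boundedly to $X$ [1, Section 4.3]. Hence there is a bounded operator $T:X\to L_\infty(\mathbb P)$ with $Te=1$ and $Te_\gamma=r_\gamma$. For finite $F\subset\Gamma$ put

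$$x_F^*(x)=\int Tx\prod_{\gamma\in F}(1+r_\gamma)\,d\mathbb P .$$

Then $\|x_F^*\|\le\|T\|$ and $x^*_F(e)=1$. Also $x_F^*(e_\gamma)$ is $1$ for $\gamma\in F$ and $0$ otherwise.

A *chain* is a finite, possibly empty, set $\{(\xi_1,g_1),\dots,(\xi_n,g_n)\}\subset\Gamma$ with $\xi_1<\dots<\xi_n$. Fix $g_\emptyset\in\mathcal G$. When $(\xi,g)$ is appended at the end of a chain $F$, define

$$g_{F\cup\{(\xi,g)\}}=g+\sup_{\mathbb R}(g_F-g).$$

Each $g_F$ is a member of $\mathcal G$ plus a constant, and $g_F\ge g_{F'}$ whenever $F'$ is an initial segment of $F$. Set

$$f(x)=\sup\big\{g_F^{-1}(x_F^*(x)):F\text{ is a chain}\big\}.\tag{8}$$

Each term is quasiconvex, $\|T\|$-Lipschitz, and at most $g_\emptyset^{-1}(\|T\|\|x\|)$. So $f$ is finite, quasiconvex and Lipschitz. Lemma 4.1(i) also gives

$$f(x-3se)\le f(x)-s\qquad(s\ge0).\tag{9}$$

Fix $x$ and put $t_0=f(x)$. The function $Tx$ has a representative depending on only countably many coordinates. Choose $\xi<\omega_1$ greater than the first components of all these coordinates. Let $\mathcal F$ be the set of chains all of whose ordinals are less than $\xi$. By independence, deleting from a chain the elements with ordinal at least $\xi$ does not change $x^*_F(x)$. It does not increase $g_F$ either. Therefore

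$$f(x+\lambda e)=\sup_{F\in\mathcal F}g_F^{-1}(x_F^*(x)+\lambda)\qquad(\lambda\in\mathbb R).\tag{10}$$

Consider the functions $b_F=g_F-x_F^*(x)$, $F\in\mathcal F$. By (10) and Lemma 4.1(i), $\inf_Fb_F(t_0)=0$. Compactness of $\mathcal G$ gives $F_n\in\mathcal F$ and $g\in\mathcal G$ with $b_{F_n}\to g-g(t_0)$ uniformly. Take $g_*$ from Lemma 4.1(ii). Then

$$\inf_{F\in\mathcal F}\,\sup_{\mathbb R}(b_F-g_*)=-g_*(t_0).\tag{11}$$

Indeed, evaluation at $t_0$ gives the inequality $\ge$, and the sequence $F_n$ gives the reverse one.

Let $\gamma=(\xi,g_*)$ and $\varphi(s)=g_*^{-1}(g_*(t_0)+s)$. We claim that for all real $\lambda,\mu$,

$$f(x+\lambda e+\mu e_\gamma)=\max\{f(x+\lambda e),\ \varphi(\lambda+\mu)\}.\tag{12}$$

The chains not containing $\gamma$ include $\mathcal F$, and their terms in (8) do not depend on $\mu$. By (10) their supremum is $f(x+\lambda e)$. A chain containing $\gamma$ can be cut off after $\gamma$ without decreasing its term. What remains is $F\cup\{\gamma\}$ with $F\in\mathcal F$, whose term is

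$$g_*^{-1}\Big(\lambda+\mu-\sup_{\mathbb R}(b_F-g_*)\Big).$$

By (11), the supremum of these terms is $\varphi(\lambda+\mu)$. This proves (12).

Put $v_1=e_\gamma$ and $v_2=2e_\gamma-3e$. For $s\ge0$ we have $\varphi(s)\ge t_0$ and $\varphi(-s)\ge t_0-s$. Hence (12) and (9) give

$$f(x+sv_1)=\varphi(s),\qquad f(x+sv_2)=\varphi(-s).$$

The difference quotients of $\varphi$ at $0$ are the reciprocals of those of $g_*$ at $t_0$, which lie in $[1,3]$. Consequently $f'_+(x,v_i)-f'_-(x,v_i)\ge2/81$ for $i=1$ or $i=2$. The norms of $v_1$ and $v_2$ are bounded independently of $x$, so normalising completes the proof. ∎

The theorem applies, for example, to $\ell_\infty$, to $L_\infty[0,1]$ and to the dual of $C[0,1]$.

## 5. SPACES OF SMALL DENSITY

A set $E\subset\mathbb R$ is *porous at* $t$ if, for some $\theta>0$ and arbitrarily small $s>0$, the set $(t-s,t+s)\setminus E$ contains an interval of length $\theta s$. A set is *$\sigma$-porous* if it is a countable union of sets each of which is porous at all its points. Such sets are null by the Lebesgue density theorem. Their use as exceptional sets in differentiation is standard; see [6].

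**THEOREM 5.1.** *Let $f$ be a continuous real quasiconvex function on a normed space $X$, and let $a,e\in X$. Put $x_t=a+te$ and $\varphi(t)=f(x_t)$, and let $J$ be the open set of those $t$ for which $e$ is transversal at $x_t$. There are $\sigma$-porous sets $N_v\subset\mathbb R$, $v\in X$, with the following property. If $G$ is dense in $X$, $t\in J\setminus\bigcup_{v\in G}N_v$, and $\varphi$ has a finite derivative at $t$, then*

$$f'(x_t,v)=\varphi'(t)\,q_{x_t}(v)\quad\text{for every }v\in X.$$

PROOF: For rational $r$ put $E(v,r)=\{\tau\in J:q_{x_\tau}(v)>r\}$. Let $N_v$ be the union, over all such $r$, of the sets of points of $E(v,r)$ at which $E(v,r)$ is porous. This set is $\sigma$-porous.

Let $t$ be as in the statement and let $v\in X$. Lemma 2.2(iii) gives $f'_+(x_t,v)\le\varphi'(t)q_{x_t}(v)$.

For the opposite estimate, take $U$ and $K$ from that lemma at $x_t$. Let $\sigma<\sigma'<r<q_{x_t}(v)$ with $r$ rational, and choose $v'\in G$ with

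$$K\|v-v'\|<\min\{r-\sigma',\ q_{x_t}(v)-r\}.$$

Then $t\in E(v',r)$, so this set is not porous at $t$. For every small $s>0$ there is therefore $p\in(\sigma,\sigma')$ such that $\tau=t+sp$ lies in $E(v',r)$ and $x_\tau\in U$. It follows that $q_{x_\tau}(v)>\sigma'>p$, whence $v-pe\notin C(x_\tau)$. Thus

$$f(x_t+sv)=f\big(x_\tau+s(v-pe)\big)\ge\varphi(\tau)\ge\varphi(t+s\sigma).$$

So $f'_-(x_t,v)\ge\varphi'(t)\sigma$, and we let $\sigma\uparrow q_{x_t}(v)$. ∎

The function $\varphi$ is locally monotone on $J$. If $X$ is separable, we conclude that on *every* line $a+\mathbb Re$, the function $f$ is directionally differentiable at almost every point where $e$ is transversal. Part (ii) below adds to the conclusion of [7, Lemma 5.1] the existence of all directional derivatives at the intermediate point. By Theorem 4.2, this addition is impossible in general Banach spaces.

**COROLLARY 5.2.** *Let $\kappa$ be an infinite cardinal such that $\mathbb R$ is not a union of $\kappa$ null sets. Let $f$ be a continuous real quasiconvex function on a normed space of density at most $\kappa$.*

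(i) *For a dense set of points $x$, the derivative $f'(x,\cdot)$ exists and is finite, continuous and sublinear.*

(ii) *If $f$ is locally Lipschitz and $f(b)>f(a)$, there is such a point $x\in(a,b)$ with $f'(x,b-a)\ge f(b)-f(a)$.*

PROOF: A measurable set of positive measure cannot be covered by $\kappa$ null sets, because its rational translates cover almost all of $\mathbb R$.

For (i), it suffices to consider an open set on which $f$ is not constant. It contains a ball $U$ as in Lemma 2.2. Apply Theorem 5.1, with $|G|\le\kappa$, to a segment in $U$ parallel to $e$.

For (ii), take $e=b-a$. As $\varphi$ is Lipschitz on $[0,1]$, the points $t\in(0,1)$ with $\varphi'(t)\ge f(b)-f(a)$ form a set of positive measure. They belong to $J$ since $\varphi'(t)>0$. Theorem 5.1 applies at one of them. ∎

**COROLLARY 5.3.** *Under Martin's axiom, $\mathfrak c$ is the least density of a Banach space carrying a continuous real quasiconvex function which is nowhere directionally differentiable. If ZFC is consistent, the existence of such a function on $\ell_1(\omega_1)$ is independent of ZFC. Both assertions remain true with "Lipschitz" in place of "continuous".*

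PROOF: Martin's axiom implies that a union of fewer than $\mathfrak c$ null sets is null [5]. Since $\ell_1(\mathfrak c)$ has density $\mathfrak c$, the first assertion follows from Corollary 5.2 and Theorem 4.2.

Under the continuum hypothesis, Theorem 4.2 gives a Lipschitz example on $\ell_1(\omega_1)$. Under Martin's axiom with $\omega_1<\mathfrak c$, there is no continuous example. Both hypotheses are consistent relative to ZFC [5]. ∎

Without additional axioms, our results place this least density between $\mathfrak c$ and the least number of null sets that cover $\mathbb R$. We do not determine it more precisely.

Finally, the functions in [7] are only lower semicontinuous and may take the value $+\infty$. In that class no set theory is involved, and the failure can be confined to ascent directions.

**PROPOSITION 5.4.** *Every infinite dimensional Banach space carries a lower semicontinuous quasiconvex function $f$ with values in $[0,\infty]$ and $f(0)=0$, such that every $x$ with $f(x)<\infty$ admits a direction $v$ with $f'_-(x,v)=0$ and $f'_+(x,v)=+\infty$.*

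PROOF: Take a biorthogonal sequence $(e_n,e_n^*)$ with $\|e_n\|=1$ and an enumeration $(r_n)$ of the positive rationals. Put

$$f(x)=\sup\big(\{0\}\cup\{r_n:|e_n^*(x)|>2^{-n}\}\big).$$

Its sublevel sets are closed and convex.

Suppose $f(x)<\infty$. Let $s_0=1/2$ and $s_k=s_{k-1}^4$. Choose $n_1<n_2<\cdots$ with

$$\sqrt{s_k}<r_{n_k}-f(x)<2\sqrt{s_k},\qquad2^{-n_k}\le2^{-k}s_k .$$

As $|e^*_{n_k}(x)|\le2^{-n_k}$, there is a number $v_k\ne0$ with $|e^*_{n_k}(x)+s_kv_k|=2^{-n_k}$, and $|v_k|\le2^{1-k}$. For $v=\sum_{k\ge1} v_ke_{n_k}$ and $s>0$ we get

$$f(x+sv)=\sup\{r_{n_k}:k\ge1,\ s_k<s\}.$$

The difference quotient is thus always positive. It is at most $2s_{k-1}$ at $s=s_{k-1}$, and at least $1/(2\sqrt{s_k})$ at $s=2s_k$. ∎
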